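\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\zv}{\boldsymbol{\zeta}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\xv}{\bar{\mathbf{x}}}
\newcommand{\yv}{\bar{\mathbf{y}}}
\newcommand{\mv}{\bar{\mathbf{z}}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\UJ}{\mathbf{U}_J}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\hmax}{h_{\max}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Proof of the Convergence Rate for Learning Graph ARMA Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph autoregressive moving average (graph ARMA) models can be learnt by fitting their joint time-vertex power spectral density to an empirical one. The main theorem of G\"uneyi, Yald{\i}z, Canbolat and Vural states that, with probability at least $1-\delta$, the spectrum and parameter errors of this fit are $O(\sqrt{N^2T^2d^4/(L\delta)})$, for $N$ nodes, $T$ time instants, $d$ parameters and $L$ realizations. In this study, we give a short proof consisting of a scalar variance bound, the triangle inequality, and a compactness argument. The proof has explicit constants and improves the rate by a factor of $\sqrt{NT}$. The parameter error is measured up to equality of spectra. This is the original claim when the true parameter is identifiable, and we show that the original claim is false if identifiability is left out. The companion theorem on missing observations follows from the same variance bound.
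\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{easurements} collected on a network over time are correlated both across nodes and across time instants. Stationary time-vertex processes summarize these correlations in one function, the joint power spectral density (JPSD) \cite{Loukas19}, and graph ARMA models describe that function with a few coefficients \cite{Isufi19}. Since the coefficients have to be learnt from data, one needs to know how their accuracy depends on the number of realizations.

This question was studied by G\"uneyi, Yald{\i}z, Canbolat and Vural \cite{Guneyi23} for the least-squares fit of a graph ARMA spectrum to the empirical JPSD. Their main result \cite[Theorem 1]{Guneyi23} states that, as $L$ grows, the errors of the learnt parameter vector and of the learnt JPSD are both
\begin{equation}
\label{eq_target}
O\left(\sqrt{\frac{N^2T^2d^4}{L\delta}}\right)
\end{equation}
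with probability at least $1-\delta$. Their argument is geometric. It bounds the curvature of the manifold of ARMA spectra, expands the manifold to second order at the estimate, and uses the orthogonality of the residual to the tangent space. This gives coupled nonlinear inequalities for the two errors, which are then combined with the moments of a Wishart matrix.

In this paper, we avoid the coupling by bounding the spectrum error first and on its own. The true spectrum is a candidate in the fit, so the fit at most doubles the error of the empirical JPSD. The parameter error then follows from first-order differentiability. No curvature bound, orthogonality relation or Wishart matrix is needed, and no result of \cite{Guneyi23} is used. The whole proof is contained in Appendices A--C.

One correction to the statement is unavoidable. The assumptions of \cite{Guneyi23} allow distinct parameter vectors to generate the same process, and no estimator can tell such vectors apart. We therefore bound the distance to the set of parameters that have the true spectrum. When this set is a single point, we obtain the parameter claim as originally stated. The JPSD claim needs no correction.

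Section \ref{sec_rel} reviews earlier work. Sections \ref{sec_over} and \ref{sec_method} define the model and the estimator. Section \ref{sec_main} states the error bounds, Section \ref{sec_ex} shows why the correction is needed, and Section \ref{sec_concl} concludes.

\section{Related Work}
\label{sec_rel}

Spectral estimation for stationary graph processes was studied by Marques et al.~\cite{Marques17}. They showed that the periodogram of a Gaussian process with spectrum $\mathbf{p}$ on an undirected graph has mean squared error $2\|\mathbf{p}\|^2/L$ \cite[Proposition 2]{Marques17}. Our variance bound is the inequality form of this fact for a complex Fourier basis. The bias and variance of JPSD estimators were analyzed by Loukas and Perraudin \cite{Loukas19}.

The estimator of \cite{Guneyi23} is a minimum distance estimator in the sense of Wolfowitz \cite{Wolfowitz57}. Comparing the minimizer with the true model through the triangle inequality, and then using a nonsingular derivative, is the classical route to the rate $1/\sqrt{L}$ \cite{Millar84,Pakes89,Hopfner14}. The use of compactness to pass from an injective derivative to a Lipschitz inverse is also familiar in inverse problems; see \cite{Bourgeois13} and \cite[Theorem 1]{Alberti19}. Our counterexamples rest on the sign and reciprocal-root ambiguities of spectral factorization \cite{Hayes96}, and on Le Cam's two-point argument \cite{LeCam73}.

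None of these ideas is ours. Our contribution is to show that their most elementary forms suffice for the theorem of \cite{Guneyi23}, of which we know no other proof. The usual minimum distance treatment first proves consistency and then linearizes at an identifiable interior point. Here one deterministic statement replaces both stages, and neither identifiability nor interiority is assumed.

\section{Brief Overview of Graph Processes}
\label{sec_over}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The symbols $(\cdot)^\intercal$ and $(\cdot)^H$ denote transposition without and with conjugation, and $j$ is the imaginary unit.

\subsection{Time-Vertex Signals}

Take an undirected graph on $N$ nodes, whose Laplacian has eigenvalues $\lambda_1,\dots,\lambda_N$ and real orthogonal eigenvector matrix $\mathbf{U}_{\mathcal G}$. Stacking the node values at $T$ time instants gives a time-vertex signal $\xv\in\R^{NT}$. For $t,\tau=1,\dots,T$, let $\omega_\tau=2\pi(\tau-1)/T$ and $\mathbf{U}_T(t,\tau)=e^{j\omega_\tau t}/\sqrt{T}$. The columns of the unitary matrix $\UJ=\mathbf{U}_T\otimes\mathbf{U}_{\mathcal G}$ form the joint Fourier basis, indexed by the pairs $(n,\tau)$.

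\subsection{Graph ARMA Processes}

A graph ARMA model has real coefficients $\mathbf{a}=(a_{pk})$ and $\mathbf{b}=(b_{qm})$. We collect them in $\zv=(\mathbf{a},\mathbf{b})\in\R^d$, where $d=P(K+1)+(Q+1)(M+1)$. The JPSD of the model is the vector $\hv_{\zv}\in\R^{NT}$ with entries
\begin{equation}
\label{eq_jpsd}
h_{\zv}(\lambda_n,\omega_\tau)=
\left|\frac{\sum_{q=0}^{Q}\sum_{m=0}^{M}b_{qm}\lambda_n^m e^{-j\omega_\tau q}}
{1+\sum_{p=1}^{P}\sum_{k=0}^{K}a_{pk}\lambda_n^k e^{-j\omega_\tau p}}\right|^2 .
\end{equation}
As in \cite{Guneyi23}, the process is the zero-mean real Gaussian vector with covariance matrix
\begin{equation}
\label{eq_cov}
\Sig_{\zv}=\UJ\operatorname{Diag}(\hv_{\zv})\,\UJ^H .
\end{equation}

\section{Learning the Process from Its Spectrum}
\label{sec_method}

We now recall the estimator analyzed in \cite[Section V]{Guneyi23}. Let $\Sc\subset\R^d$ be a compact set containing the true parameter $\zv^0$, and let $\xv^1,\dots,\xv^L$ be independent realizations of the true process. The empirical JPSD $\tilde\hv$ is the diagonal of $\UJ^H\tilde\Sig\UJ$, where $\tilde\Sig=L^{-1}\sum_l\xv^l(\xv^l)^\intercal$. In terms of the columns $\mathbf{u}_i$ of $\UJ$, its entries are
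\begin{equation}
\label{eq_emp}
\tilde h_i=\frac1L\sum_{l=1}^L|\mathbf{u}_i^H\xv^l|^2 .
\end{equation}
The learnt parameter is any measurable choice of
\begin{equation}
\label{eq_fit}
\zv^\star\in\arg\min_{\zv\in\Sc}\|\hv_{\zv}-\tilde\hv\| .
\end{equation}
We write $\hv^0,\Sig^0$ for the JPSD and the covariance at $\zv^0$, and $\hv^\star,\Sig^\star$ for those at $\zv^\star$. The largest entry of $\hv^0$ is $\hmax$.

\section{Sample Complexity Analysis}
\label{sec_main}

We work under the two assumptions of \cite{Guneyi23}.

\begin{assumption}
\label{as_tan}
There is a constant $\Upsilon>0$ such that the Jacobian $\mathbf{J}_{\zv}$ of $\zv\mapsto\hv_{\zv}$ satisfies $\|\mathbf{J}_{\zv}\mathbf{v}\|\ge\Upsilon\|\mathbf{v}\|$ for all $\zv\in\Sc$ and $\mathbf{v}\in\R^d$.
\end{assumption}

\begin{assumption}
\label{as_fin}
The spectrum is finite on $\Sc$, in the sense that the denominator in \eqref{eq_jpsd} never vanishes there.
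\end{assumption}

Assumption \ref{as_fin} makes $\zv\mapsto\hv_{\zv}$ differentiable on an open set containing $\Sc$. In particular, the minimum in \eqref{eq_fit} is attained. The parameters that generate the true process form the set
\[
\Zc=\{\zv\in\Sc:\hv_{\zv}=\hv^0\},
\]
and $\zv^0$ is called \emph{identifiable} if $\Zc=\{\zv^0\}$. We also single out the parameters whose distance to $\Zc$ is large compared with their spectrum error,
\[
\Bc=\{\zv\in\Sc:\Upsilon\dist(\zv,\Zc)>2\|\hv_{\zv}-\hv^0\|\},
\]
and set $\eta=\inf_{\zv\in\Bc}\|\hv_{\zv}-\hv^0\|$, with $\eta=\infty$ if $\Bc$ is empty. The constant $\eta$ does not depend on $L$, $\delta$ or the data. Appendix A shows that $\eta>0$.

We begin with the mean squared error of the learnt spectrum.

\begin{lemma}
\label{lem_mse}
For every $L\ge1$,
\[
E\big[\|\hv^\star-\hv^0\|^2\big]\le\frac{8\|\hv^0\|^2}{L}.
\]
\end{lemma}

Appendix B contains the proof. The main result follows directly.

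\begin{theorem}
\label{thm_main}
For $L\ge1$ and $0<\delta<1$, let
\[
\varepsilon=\|\hv^0\|\sqrt{\frac{8}{L\delta}}\ \le\ \hmax\sqrt{\frac{8NT}{L\delta}} .
\]
With probability at least $1-\delta$, we have
\begin{equation}
\label{eq_main_h}
\|\hv^\star-\hv^0\|\le\varepsilon
\end{equation}
and, provided that $L>8\|\hv^0\|^2/(\delta\eta^2)$, also
\begin{equation}
\label{eq_main_z}
\dist(\zv^\star,\Zc)\le 2\varepsilon/\Upsilon .
\end{equation}
If $\zv^0$ is identifiable, the left side of \eqref{eq_main_z} is $\|\zv^\star-\zv^0\|$.
\end{theorem}

The theorem is proved in Appendix C. To compare it with \eqref{eq_target}, we use the conventions under which that rate is derived in \cite[Appendix C]{Guneyi23}: $\Upsilon$ is treated as a constant, and $\hmax=O(d^2)$.\footnote{This holds, for example, if the terms $b_{qm}\lambda_n^m$ are uniformly bounded and the denominator in \eqref{eq_jpsd} is uniformly bounded away from zero. Some normalization is necessary, since scaling $\mathbf{b}$ by $s$ throughout scales the JPSD error by $s^2$. We use it only to translate explicit bounds into $O$-notation.} Both \eqref{eq_main_h} and \eqref{eq_main_z} are then
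\[
O\left(\sqrt{\frac{NTd^4}{L\delta}}\right),
\]
which gives \eqref{eq_target} with a factor of $\sqrt{NT}$ to spare. The JPSD bound holds for every $L$, whereas the argument in \cite{Guneyi23} takes $L=\Omega((NT)^{5/2}d^4)$. The parameter bound holds for large $L$, as in the original statement, and $\eta$ affects only the point at which it starts to apply.

The second theorem of \cite{Guneyi23} concerns a test signal with a fixed set of observed entries $\yv$ and missing entries $\mv$. Using subscripts for the corresponding covariance blocks, the learnt and the oracle minimum mean square error estimates of $\mv$ are
\[
\mv^\star=\Sig^\star_{zy}(\Sig^\star_y)^{-1}\yv,\qquad
\mv^0=\Sig^0_{zy}(\Sig^0_y)^{-1}\yv .
\]
Lemma \ref{lem_mse} controls their difference as well.

\begin{theorem}
\label{thm_mmse}
Suppose that $\Sig^0_y$ has smallest eigenvalue $\sigma>0$. Let $\rho=\hmax/\sigma$ and $L\ge64\rho^2NT/\delta$. Each of the following holds, together with the invertibility of $\Sig^\star_y$, with probability at least $1-\delta$.
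\begin{enumerate}
\item For all $\yv$, $\|\mv^\star-\mv^0\|\le2\sqrt{\rho}\,\varepsilon\|\yv\|/\sigma$.
\item If the test signal is an independent realization of the true process, then
\[
\|\mv^\star-\mv^0\|\le8\rho\sqrt{\frac{NT\hmax}{L\delta}} .
\]
\end{enumerate}
\end{theorem}

See Appendix D for the proof. With $\hmax=O(d^2)$, the last bound is the rate $O(\sqrt{NTd^2/(L\delta)})$ of \cite[Theorem 2]{Guneyi23}. The covariance factors that are treated as constants there appear here through the single number $\rho$.

\section{Examples on Identifiability}
\label{sec_ex}

This section is not needed for the proofs above. It shows that neither the set $\Zc$ nor a model-dependent threshold on $L$ can be removed from \eqref{eq_main_z}.

Let $\zv^0,\zv^1\in\Sc$ be at distance $2r>0$. Let $P_0,P_1$ be the corresponding laws of the $L$ realizations, and let $v=\sup_A|P_0(A)-P_1(A)|$. For any estimator $\hat\zv$, the events $A_k=\{\|\hat\zv-\zv^k\|<r\}$ are disjoint, so $P_0(A_0)+P_1(A_1)\le1+v$. Hence
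\begin{equation}
\label{eq_two}
\max_{k=0,1}P_k\big(\|\hat\zv-\zv^k\|\ge r\big)\ge\frac{1-v}{2}.
\end{equation}
If the two spectra agree, then $v=0$ for every $L$, so no estimator converges under both parameters. Together with Theorem \ref{thm_main}, this shows that the uncorrected parameter claim holds for all true parameters in $\Sc$ \emph{if and only if} $\zv\mapsto\hv_{\zv}$ is injective on $\Sc$.

The assumptions do not imply injectivity. Take the path on three nodes, whose normalized Laplacian has eigenvalues $0,1,2$. Let $T=3$, $P=K=M=1$ and $Q=0$, so that $d=4<NT$. A parameter is now a pair $(a,b)$ of affine functions of $\lambda$, and
\begin{equation}
\label{eq_ex}
h_{\zv}(\lambda,\omega)=\frac{b(\lambda)^2}{1+2a(\lambda)c+a(\lambda)^2},
\end{equation}
where $c=\cos\omega\in\{1,-1/2\}$. Let $\Oc$ be the open set of pairs with $a\not\equiv1$ such that $a>0$ and $b\ne0$ at all three eigenvalues. Appendix E verifies both assumptions for every compact $\Sc\subset\Oc$. Such sets also exclude $\mathbf{a}=0$ and $\mathbf{b}=0$, as required in \cite{Guneyi23}.

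\subsection{Sign Ambiguity}

The constant pairs $(1/2,1)$ and $(1/2,-1)$ have the same spectrum. The union of the closed balls of radius $1/10$ around them lies in $\Oc$. It therefore satisfies the assumptions, while the uncorrected claim fails on it.

\subsection{A Convex Parameter Set}

Requiring $\Sc$ to be convex and $b$ to be positive does not help. The segment
\[
a_s(\lambda)=\tfrac54+\tfrac{3s}{4}(\lambda-1),\quad
b_s(\lambda)=\tfrac32+\tfrac{s}{2}(\lambda-1),\quad |s|\le1,
\]
lies in $\Oc$, and so does a small compact convex neighborhood $\Sc$ of it. At $\lambda=0,1,2$, the endpoint $s=1$ takes the values $(1/2,1)$, $(5/4,3/2)$, $(2,2)$. The endpoint $s=-1$ takes them in reverse order. Both $(1/2,1)$ and $(2,2)$ give $4/(5+4c)$ in \eqref{eq_ex}, so the two endpoints have the same spectrum.

\subsection{The Threshold on the Number of Realizations}

For $0<s\le1$, the constant pairs $(1/2,1)$ and $(1/2,-1-s)$ have different spectra. Let $\Sc_s$ consist of two closed balls around them, of radius at most $1/10$ and small enough that both centers are identifiable. This is possible because the spectrum is continuous and its Jacobian is injective at the centers. All the sets $\Sc_s$ lie in one compact subset of $\Oc$. They thus share a value of $\Upsilon$, as well as bounds on the spectrum and its second derivatives.

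For fixed $L$, the difference of the two Gaussian densities tends to zero pointwise as $s\to0$, one of them being fixed. Hence $v\to0$ by Scheff\'e's lemma. By \eqref{eq_two}, for every $L$ there is an $s$ for which any estimator errs by at least $1$, with probability at least $1/3$, at one of the centers. So even under identifiability, no threshold on $L$ depending only on $N$, $T$, $d$, $\delta$ and these shared constants can guarantee \eqref{eq_main_z}.

\section{Conclusion}
\label{sec_concl}

We have derived the convergence rates of least-squares graph ARMA learning from the variance of the empirical spectrum, the triangle inequality, and compactness. The rate of the main theorem improves by a factor of $\sqrt{NT}$, and the role of identifiability is made explicit. Like the analysis in \cite{Guneyi23}, ours concerns the exact fit \eqref{eq_fit} to complete realizations. It does not cover the convex relaxation used for computation in that work.

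\appendices

\section*{Appendix A: Positivity of the Constant $\eta$}

\begin{proof}
Suppose that $\eta=0$. Then there are $\zv_k\in\Bc$ with $\hv_{\zv_k}\to\hv^0$. By compactness we may assume that $\zv_k\to\zv'\in\Sc$, and by continuity $\zv'\in\Zc$. Differentiability at $\zv'$ and Assumption \ref{as_tan} give, for large $k$,
\begin{align*}
\|\hv_{\zv_k}-\hv^0\|
&=\|\mathbf{J}_{\zv'}(\zv_k-\zv')\|+o(\|\zv_k-\zv'\|)\\
&\ge\tfrac{\Upsilon}{2}\|\zv_k-\zv'\|
\ge\tfrac{\Upsilon}{2}\dist(\zv_k,\Zc).
\end{align*}
This contradicts $\zv_k\in\Bc$.
\end{proof}

\section*{Appendix B: Proof of Lemma \ref{lem_mse}}

\begin{proof}
Fix $i$ and write $\mathbf{u}_i^H\xv^1=X+jY$, where $X$ and $Y$ are real zero-mean Gaussian variables. By \eqref{eq_cov}, $E[X^2+Y^2]=h_i^0$. The standard deviations of $X^2$ and $Y^2$ are $\sqrt2E[X^2]$ and $\sqrt2E[Y^2]$, so that of their sum is at most $\sqrt2\,h_i^0$. By \eqref{eq_emp}, $\tilde h_i$ is the average of $L$ independent copies of this sum. Adding the variances over $i$ gives
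\[
E\big[\|\tilde\hv-\hv^0\|^2\big]\le2\|\hv^0\|^2/L .
\]
Since $\zv^0$ is feasible in \eqref{eq_fit},
\[
\|\hv^\star-\hv^0\|\le\|\hv^\star-\tilde\hv\|+\|\tilde\hv-\hv^0\|\le2\|\tilde\hv-\hv^0\| .
\]
Squaring and taking expectations proves the lemma.
\end{proof}

\section*{Appendix C: Proof of Theorem \ref{thm_main}}

\begin{proof}
The bound in Lemma \ref{lem_mse} equals $\delta\varepsilon^2$, so Markov's inequality gives \eqref{eq_main_h} with probability at least $1-\delta$. The condition on $L$ says that $\varepsilon<\eta$. Then \eqref{eq_main_h} forces $\zv^\star\notin\Bc$, that is, $\Upsilon\dist(\zv^\star,\Zc)\le2\|\hv^\star-\hv^0\|\le2\varepsilon$.
\end{proof}

\section*{Appendix D: Proof of Theorem \ref{thm_mmse}}

\begin{proof}
Order the observed entries first, and put
\[
\Delta=\|\hv^\star-\hv^0\|=\|\Sig^\star-\Sig^0\|_F .
\]
On the event $\mathcal{E}=\{\Delta\le\sigma/2\}$ we have
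\begin{equation}
\label{eq_psd}
\Sig^\star_y\succeq\Sig^0_y-\tfrac{\sigma}{2}\eye\succeq\tfrac12\Sig^0_y\succeq\tfrac{\sigma}{2}\eye ,
\end{equation}
so $\Sig^\star_y$ is invertible. Let $\mathbf{W}=\Sig^0_{zy}(\Sig^0_y)^{-1}$ and $\mathbf{R}=[-\mathbf{W}\ \ \eye]$, and let $\mathbf{D}$ consist of the observed columns of $\Sig^\star-\Sig^0$. Then $\mathbf{R}\mathbf{D}=\Sig^\star_{zy}-\mathbf{W}\Sig^\star_y$, and therefore
\begin{equation}
\label{eq_id}
\mv^\star-\mv^0=\mathbf{R}\mathbf{D}(\Sig^\star_y)^{-1}\yv,
\qquad \|\mathbf{D}\|_F\le\Delta .
\end{equation}
To bound $\mathbf{R}$, let $\mathbf{V}=[\eye\ \ \mathbf{W}^\intercal]^\intercal$. The matrix $\Sig^0-\mathbf{V}\Sig^0_y\mathbf{V}^\intercal$ is the covariance of $(0,\mv-\mathbf{W}\yv)$ under the true model. Hence $\sigma\mathbf{V}\mathbf{V}^\intercal\preceq\Sig^0\preceq\hmax\eye$, and
\[
\|\mathbf{R}\|^2=1+\|\mathbf{W}\|^2=\|\mathbf{V}\|^2\le\rho .
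\]
The condition on $L$ gives $\varepsilon\le\sigma/2$. The first claim now follows from \eqref{eq_main_h}, \eqref{eq_psd} and \eqref{eq_id}.

For the second claim, \eqref{eq_psd} implies that on $\mathcal{E}$
\[
(\Sig^\star_y)^{-1}\Sig^0_y(\Sig^\star_y)^{-1}\preceq2(\Sig^\star_y)^{-1}\preceq(4/\sigma)\eye .
\]
Given training data in $\mathcal{E}$, the mean of $\|\mv^\star-\mv^0\|^2$ over the test signal is thus at most $(4/\sigma)\|\mathbf{R}\mathbf{D}\|_F^2\le4\rho\Delta^2/\sigma$. Lemma \ref{lem_mse} gives $E[\Delta^2]\le8NT\hmax^2/L$, so
\begin{align*}
E\big[\mathbf{1}_{\mathcal{E}}\|\mv^\star-\mv^0\|^2\big]&\le32\rho^2NT\hmax/L,\\
\Pr(\mathcal{E}^c)&\le32\rho^2NT/L\le\delta/2 .
\end{align*}
By Markov's inequality, the probability that $\mathcal{E}$ occurs and the claimed bound fails is also at most $\delta/2$. Adding the two probabilities proves the claim.
\end{proof}

\section*{Appendix E: Verification of the Assumptions in Section \ref{sec_ex}}

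On $\Oc$, the denominators $(1+a)^2$ and $1-a+a^2$ in \eqref{eq_ex} are positive, so Assumption \ref{as_fin} holds. Suppose that the Jacobian at $(a,b)\in\Oc$ annihilates a pair of affine functions $(\dot a,\dot b)$. Differentiating the logarithm of \eqref{eq_ex} at $c=1$ and at $c=-1/2$ gives, at each eigenvalue,
\[
\frac{\dot b}{b}=\dot a\,\frac{1}{1+a}=\dot a\,\frac{a-1/2}{1-a+a^2}.
\]
The two coefficients of $\dot a$ agree only if $a=1$. Since $a$ is affine and $a\not\equiv1$, this happens at no more than one eigenvalue. Thus $\dot a$ vanishes at two points, so $\dot a\equiv0$ and then $\dot b\equiv0$. The smallest singular value of the Jacobian is therefore positive on $\Oc$. Being continuous, it has a positive minimum on every compact subset, which is Assumption \ref{as_tan}.

\end{document}
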